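# Leveraging the Shape of Local Growth: Asymptotic Instance Optimality from Stochastic Subgradients, up to a Dimension-Free Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a local growth condition with rate $\theta$ and constant $c$, restarted stochastic subgradient methods need $\widetilde O(c^2G^2/\epsilon^{2(1-\theta)})$ iterations. This is a worst-case guarantee, and we ask what an individual problem requires. We consider $G$-Lipschitz convex losses on a compact domain in $\mathbb R^d$ with a unique minimizer $w_*$. We assume that the rescaled sublevel sets $\epsilon^{-\theta}(\mathcal S_\epsilon-w_*)$ converge to a set $\mathcal C\neq\{0\}$ for some $\theta\in(0,1)$. This is automatic for a semialgebraic objective that is not sharp.

Even nonsmooth losses then have a well-defined gradient noise along $\mathcal C$. Suppose this noise is nonzero, and let $W$ be the Gaussian width of $\mathcal C$ with respect to it. We prove that the best error achievable from $T$ samples, averaged over local Gaussian perturbations of the distribution, is asymptotically
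$$(W^2/T)^{1/(2(1-\theta))},$$
up to factors that depend only on $\theta$. The lower bound holds for every estimator. The upper bound is attained by one method, which sees **one subgradient per sample** and knows only $G$, $T$ and the domain. It loses no logarithmic or dimension-dependent factor, and $W^2$ can be smaller than $c^2G^2$ by a factor of order $d/\log d$. The results are asymptotic in $T$ for each fixed problem, and they count oracle calls rather than computation.

## 1. Introduction

We study the problem
$$\min_{w\in\mathcal K}F(w)=\mathbb E_{\xi\sim\mathcal P}[f(w;\xi)],\tag{1}$$
where $f(\cdot;\xi)$ is convex. A query at $w$ returns a subgradient $g(w;\xi)$ for a fresh sample $\xi$. Write $F_*$ for the optimal value and $\mathcal S_\epsilon=\{w\in\mathcal K:F(w)\le F_*+\epsilon\}$.

Xu, Lin and Yang (2016) showed that the stochastic subgradient (SSG) method can be accelerated under the local growth condition (LGC)
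$$\|w-w_*\|\le c\,(F(w)-F_*)^\theta,\qquad w\in\mathcal S_\epsilon .\tag{2}$$
Their restarted methods have complexity $\widetilde O(c^2G^2/\epsilon^{2(1-\theta)})$. Their thesis is that the behavior of $F$ near its minimizer determines the global rate.

Condition (2), however, records only the radius of $\mathcal S_\epsilon$, and $G$ records only the length of the noise. For a smooth problem with Hessian $H\succ0$ and noise covariance $\Sigma$, the right constant is $\operatorname{tr}(H^{-1}\Sigma)$, and averaged SGD attains it without knowing $H$ or $\Sigma$ (Polyak and Juditsky, 1992). This raises two questions. What replaces that constant for a nonsmooth problem with an arbitrary growth rate? Can one method attain it without being told the geometry?

We answer both, up to a factor depending only on $\theta$, when the sublevel sets have a limiting shape. Throughout, $q=1/(1-\theta)$.

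- In Section 3, we show that the limiting shape $\mathcal C$ exists for semialgebraic problems with a unique, non-sharp minimizer. We also show that almost every loss has a *linear* directional derivative along $\mathcal C$. This defines a covariance $\Sigma$ and a problem constant $\Psi$, with $\Psi^{2/q}\asymp_\theta W^2$.
- In Section 4, we give a one-stage method whose leading error term is a Gaussian complexity of its regularizer. The Lipschitz constant enters only at lower order, apart from a term for rounds with excess noise.
- In Section 5, we learn a regularizer from $o(T)$ queries and restart the one-stage method. If $\Sigma\ne0$, the output satisfies
$$\limsup_{T\to\infty}T^{q/2}\,\mathbb E[F(\widehat w_T)-F_*]\le(171q)^{q/2}\,\Psi .$$
The guarantee extends uniformly to local perturbations of $\mathcal P$.
- In Section 6, we prove the lower bound $(1-2^{-q/2})\Psi$ for the averaged local risk of every estimator, including those that see whole loss functions.
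- In Section 7, we compute $\mathcal C$ for several learning problems.

## 2. Related Work

**Growth conditions.** Ramdas and Singh (2013) and Juditsky and Nesterov (2014) found the worst-case rates under global growth and uniform convexity. Xu et al. (2016) showed that local growth suffices. We reuse the shrinking-ball scheme of these works and of Hazan and Kale (2011) for localization. Our outer loop resembles the regularized method ASSG-r of Xu et al., with a learned function in place of the squared norm.

**Local optimality.** Duchi and Ruan (2021) extended the Polyak–Juditsky theory to smooth constraints. Davis, Drusvyatskiy and Jiang (2024) extended it to nonsmooth problems with an active manifold. Jiang and Pananjady (2026) gave finite-sample results for smooth, strongly convex problems. These results concern quadratic growth, and the asymptotic ones have exact constants. We give up the exact constant and cover every $\theta\in(0,1)$, without an active manifold or strict complementarity.

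The closest work is that of Zhu, Chatterjee, Duchi and Lafferty (2016). They defined a two-point local minimax complexity for arbitrary convex functions and attained it in one dimension, up to a logarithmic factor. They left open the dependence on dimension, adaptivity in higher dimensions, the removal of the logarithm, and the role of local geometry for objectives of the form (1). We address these questions for the objective gap, under Assumption 2 below, with a Gaussian prior in place of two points.

**Local expansions.** Homogeneous local limits are classical for M-estimators; see Knight (1998). Yang and Yuan (2026) use homogeneous expansions of a support function to describe local minimax risk in linear stochastic optimization. Our lower bound is in the same Hájek–Le Cam tradition. Localized Gaussian widths also govern constrained least squares (Chatterjee, 2014).

**Online learning.** Section 4 combines known devices: random playout (Rakhlin, Shamir and Sridharan, 2012), Gaussian smoothing of a potential (Abernethy et al., 2014), and second-order surrogate losses (Cesa-Bianchi, Mansour and Stoltz, 2007; van Erven and Koolen, 2016).

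## 3. Preliminaries

Norms are Euclidean and $Z\sim N(0,I_d)$. The support function of a set $\mathcal A$ is $\sigma_{\mathcal A}$. We write $\partial F(w)=\mathbb E\,g(w;\xi)$.

**Assumption 1.** The domain $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $R>0$. Each $f(\cdot;\xi)$ is convex and $G$-Lipschitz on a fixed open convex set containing $\mathcal K$. The objective $F$ is finite and has a unique minimizer $w_*$ on $\mathcal K$.

### 3.1 Directional Local Growth

**Assumption 2.** For some $\theta\in(0,1)$ and some compact convex set $\mathcal C\neq\{0\}$, the sets $\epsilon^{-\theta}(\mathcal S_\epsilon-w_*)$ converge to $\mathcal C$ in Hausdorff distance as $\epsilon\downarrow0$.

The set $\mathcal C$ contains $0$. It may be asymmetric. It has empty interior when $F$ grows at a faster order in some directions.

**Observation 1.** *Suppose Assumption 1 holds and $F|_{\mathcal K}$ is semialgebraic, or more generally definable in a polynomially bounded o-minimal structure. Then either (2) holds with $\theta=1$, or Assumption 2 holds.*

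*Proof.* We use two standard facts (van den Dries and Miller, 1996). A definable function of one variable is monotone near $0$. If it is positive, it is asymptotic to $a\epsilon^\theta$ for some $a>0$, and this power function is definable.

Apply the second fact to $\max_{w\in\mathcal S_\epsilon}\|w-w_*\|$. This radius tends to $0$ and is at least $\epsilon/G$ for small $\epsilon$, so $0<\theta\le1$.

For each $v$, the function $\epsilon^{-\theta}\sigma_{\mathcal S_\epsilon-w_*}(v)$ is definable and bounded near $0$, so it converges. These support functions are equi-Lipschitz in $v$, so they converge uniformly on the sphere. The limit is the support function of a compact convex set whose largest norm is $a$. ∎

Define
$$\Gamma(v)=\max_{w\in\mathcal K}\big[\langle v,w-w_*\rangle-(F(w)-F_*)\big],$$
$$\psi(v)=\sup_{s>0}\big[s^\theta\sigma_{\mathcal C}(v)-s\big]=(1-\theta)\,\theta^{q-1}\,\sigma_{\mathcal C}(v)^q .$$
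The function $\psi$ is convex, nonnegative and positively homogeneous of degree $q$. Assumptions 1 and 2 are in force from now on, except in Lemma 4, which does not need Assumption 2.

**Lemma 1.** *There is $c_1$ such that $\|w-w_*\|\le c_1(F(w)-F_*)^\theta$ on all of $\mathcal K$. Moreover, $\Gamma(v)=\psi(v)+o(\|v\|^q)$ as $v\to0$.*

*Proof.* The first claim follows from Assumption 2 for small gaps and from compactness for the others. For the second, write $\Gamma(v)=\sup_{s>0}[\sigma_{\mathcal S_s-w_*}(v)-s]$. This supremum and the one defining $\psi$ can both be restricted to $s\le(c_1\|v\|)^q$. On that range their terms differ by $o(s^\theta)\|v\|=o(\|v\|^q)$. ∎

### 3.2 The Noise along the Limiting Shape

Let $P$ be the orthogonal projector onto $\operatorname{span}\mathcal C$. Fix $z_0$ in the relative interior of $\mathcal C$, and set
$$\chi(w)=-\langle\partial F(w),z_0\rangle .$$
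Write $f'(z;\xi)$ for the directional derivative of $f(\cdot;\xi)$ at $w_*$.

**Lemma 2.**

*(a) There is a random vector $\zeta(\xi)\in\operatorname{span}\mathcal C$, with $\|\zeta\|\le G$ and $\mathbb E\zeta=0$, such that almost surely $f'(z;\xi)=\langle\zeta,z\rangle$ for all $z\in\mathcal C$.*

*(b) Let $\Sigma=\mathbb E[\zeta\zeta^\top]$. There is $c_2>0$ such that, as $w\to w_*$,*
$$\big\|P\,\mathbb E[g(w;\xi)g(w;\xi)^\top]P-\Sigma\big\|\le c_2\,\chi(w)+o(1).$$

*Proof.* (a) For $z\in\mathcal C$, choose $w_s\in\mathcal S_s$ with $w_s=w_*+s^\theta(z+o(1))$. Since $0\le F(w_s)-F_*\le s=o(s^\theta)$ and $F$ is Lipschitz, $\mathbb Ef'(z;\xi)=F'(w_*;z)=0$.

Hence, for $z,z'$ in the cone generated by $\mathcal C$, the nonnegative variable
$$f'(z;\xi)+f'(z';\xi)-f'(z+z';\xi)$$
has mean zero and vanishes almost surely. Apply this to a countable dense set of pairs and use continuity. Then almost surely $f'(\cdot;\xi)$ is additive and positively homogeneous on the cone. It therefore extends to a linear functional $\zeta$ on the span. The Lipschitz bound near $z_0$ gives $\|\zeta\|\le G$, and $\mathbb Ef'(z;\xi)=0$ on $\mathcal C$ gives $\mathbb E\zeta=0$.

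(b) Put $b=Pg(w;\xi)-\zeta$. For $z\in\mathcal C$ and small $t>0$, convexity gives
$$\langle g(w;\xi),z\rangle\le\frac{f(w_*+tz;\xi)-f(w_*;\xi)}{t}+\frac{2G\|w-w_*\|}{t}.$$
Let $w\to w_*$ and then $t\to0$. Dominated convergence shows that $\mathbb E\langle b,z\rangle_+\to0$.

Choose an orthonormal basis $(e_i)$ of $\operatorname{span}\mathcal C$ and $\delta>0$ with $z_0\pm\delta e_i\in\mathcal C$. Then
$$\delta|\langle b,e_i\rangle|=\max_\pm\langle b,z_0\pm\delta e_i\rangle-\langle b,z_0\rangle .$$
Taking expectations gives $\delta\,\mathbb E|\langle b,e_i\rangle|\le\chi(w)+o(1)$. Finally, the norm in the statement is at most $2G\,\mathbb E\|b\|$. ∎

**Remark.** The oracle's covariance need not be continuous at $w_*$. Part (b) says that it can differ from $\Sigma$ along $\mathcal C$ only where the mean subgradient has a substantial component along $-z_0$. We will charge the extra noise to the progress made at such points.

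The problem constants are
$$\Psi=\mathbb E\,\psi(\Sigma^{1/2}Z),\qquad W=\mathbb E\,\sigma_{\mathcal C}(\Sigma^{1/2}Z).$$
Both are positive exactly when $\Sigma\ne0$. For an absolute constant $C_0$,
$$\tfrac14W^2\le\Psi^{2/q}\le C_0\,q\,W^2.\tag{3}$$
Indeed, $((1-\theta)\theta^{q-1})^{1/q}=(1-\theta)^{1-\theta}\theta^\theta\in[\frac12,1]$. The left inequality is then Jensen's. The right one is Gaussian concentration, since $0\in\mathcal C$ implies $\max_{z\in\mathcal C}\|\Sigma^{1/2}z\|\le\sqrt{2\pi}\,W$.

### 3.3 Local Perturbations

For $\|h\|\le A$ and $T\ge4G^2A^2$, define
$$d\mathcal P_h=\big(1+T^{-1/2}\langle h,\zeta\rangle\big)\,d\mathcal P .$$
Let $\mathbb E_h$ and $F_h$ be the corresponding expectation and objective, and set
$$\operatorname{gap}_h(w)=F_h(w)-\min_{\mathcal K}F_h .$$
The first two moments of $g(w;\xi)$ change by $O(T^{-1/2})$, uniformly in $w$. The difference $F_h-F$ is $O(T^{-1/2})$-Lipschitz.

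With $N(w)=\mathbb E[\zeta\,(f(w;\xi)-f(w_*;\xi))]$, we have
$$F_h(w)-F_h(w_*)=F(w)-F_*+T^{-1/2}\langle h,N(w)\rangle.\tag{4}$$
Thus $\operatorname{gap}_h(w_*)$ equals
$$M_T(h):=\max_{w\in\mathcal K}\big[-T^{-1/2}\langle h,N(w)\rangle-(F(w)-F_*)\big].$$

**Lemma 3.** *We have $T^{q/2}M_T(h)\to\psi(-\Sigma h)$ uniformly on bounded sets. Also, for $w\in\mathcal K$,*
$$F(w)-F_*\le2\operatorname{gap}_h(w)+M_T(2h).\tag{5}$$

*Proof.* By Lemma 2(a), $N(w_*+tz)/t\to\Sigma z$ as $t\downarrow0$, for each $z\in\mathcal C$. The convergence is uniform on $\mathcal C$ because $N$ is Lipschitz. Assumption 2 then gives
$$\sup_{w\in\mathcal S_s}\|N(w)-\Sigma(w-w_*)\|=o(s^\theta).$$
By the growth bound in Lemma 1, the maximizers defining $M_T(h)$ and $\Gamma(-T^{-1/2}\Sigma h)$ lie in $\mathcal S_s$ for some $s=O(T^{-q/2})$. The two maxima therefore differ by $o(T^{-q/2})$, and Lemma 1 gives the limit.

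For (5), use $w$ as a candidate in $M_T(2h)$ and apply (4). ∎

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ unless stated otherwise. They may depend on the problem and on $A$, and they are uniform over $\|h\|\le A$.

For small $s$, choose $u_s\in\mathcal S_s$ with $u_s=w_*+s^\theta(z_0+o(1))$ as $s\to0$. For any sequence $s=s_T\to0$, convexity gives, uniformly in $y\in\mathcal K$,
$$\langle\partial F_h(y),y-u_s\rangle\ \ge\ \operatorname{gap}_h(y)-M_T(h)+s^\theta\big(\chi(y)-o(1)\big).\tag{6}$$

## 4. A Stochastic Subgradient Method with Gaussian Playout

Let $\mathcal D\subset\mathcal K$ be compact and convex, with diameter at most $D$. Let $\varrho:\mathcal D\to\mathbb R$ be a regularizer, and let $V\succeq0$. Let $\bar G$ be an upper bound on $G$, on the Lipschitz constant of $\varrho$, and on $\sqrt{\operatorname{tr}V}$. For $n\ge8$, put
$$\kappa=n^{-1/3},\qquad\beta=\kappa/(\bar GD).$$
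For a function $L$ on $\mathcal D$, let $p[L]$ be the probability measure with density proportional to $e^{-\beta L}$. The reference measure is the uniform distribution on $\mathcal D$ in its affine hull. Let $Z_j\sim N(0,jV/2)$.

**Algorithm 1: PLAY$(\mathcal D,\varrho,V,n)$**

1. Set $L_0=n\varrho$.
2. For $t=1,\dots,n$:
   - Let $y_t$ be the mean of $p[L_{t-1}+\langle Z_{n-t},\cdot\rangle]$, averaged over $Z_{n-t}$.
   - Query $y_t$ twice, obtaining $g_t,g_t'$, and put $\bar g_t=(g_t+g_t')/2$.
   - Set $L_t=L_{t-1}+\ell_t$, where
$$\ell_t(y)=\langle\bar g_t,y-y_t\rangle+\beta\langle g_t,y-y_t\rangle\langle g_t',y-y_t\rangle .$$
3. Output $\frac1n\sum_ty_t$.

The Gaussian term pays for the variance of the oracle. The product term pays for the square of its mean.

**Lemma 4.** *Fix $u,x\in\mathcal D$. Let $\Delta_t=\langle\partial F(y_t),y_t-u\rangle$, and let $I_t$ indicate that $\operatorname{Cov}(g(y_t;\xi))\not\preceq V$. With $v\sim N(0,V/(2n))$ and an absolute constant $C$,*
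$$\frac1n\sum_{t=1}^n\mathbb E\big[\Delta_t-\kappa|\Delta_t|-\kappa\bar GD\,I_t\big]\le\varrho(u)+\mathbb E\max_{y\in\mathcal D}\big[\langle v,x-y\rangle-\varrho(y)\big]+\frac{Cd\,\bar GD\log n}{n^{2/3}} .$$

*Proof.* Implied constants in this proof are absolute. Define
$$S(L)=\beta^{-1}\log\mathbb E_{y\sim\mathrm{Unif}(\mathcal D)}\,e^{-\beta L(y)},\qquad\Phi_t=\mathbb E_{Z_{n-t}}S\big(L_t+\langle Z_{n-t},\cdot\rangle\big).$$
For any probability measure $p$ and any $X$ with $|X|\le b$, the third derivative of the cumulant generating function of $X$ is bounded by $8b^3$. Hence
$$\log\mathbb E_pe^{-X}=-\mathbb E_pX+\tfrac12\operatorname{Var}_pX+O(b^3).\tag{7}$$

*One step.* Condition on the first $t-1$ rounds. Let $p=p[L_{t-1}+\langle Z_{n-t},\cdot\rangle]$, with covariance $\Lambda$. Let $\omega\sim N(0,V/2)$ be independent of everything else. Since $Z_{n-t+1}$ has the law of $Z_{n-t}+\omega$, and $\omega$ is centered,
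$$\beta(\Phi_t-\Phi_{t-1})=\mathbb E_{Z_{n-t}}\Big[\log\mathbb E_pe^{-\beta\ell_t}-\mathbb E_\omega\log\mathbb E_pe^{-\beta\langle\omega,y-y_t\rangle}\Big].$$
By (7) and $\mathbb E\|\omega\|^3=O(\bar G^3)$, the term being subtracted equals
$$\tfrac{\beta^2}4\operatorname{tr}(V\Lambda)+O(\kappa^3).$$

Next put $a(y)=\langle\partial F(y_t),y-y_t\rangle$. Independence of $g_t$ and $g_t'$ gives $\mathbb E\,\ell_t(y)=a(y)+\beta a(y)^2$. The linear and product parts of $\beta\ell_t$ are bounded by $\kappa$ and $\kappa^2$. So (7) gives, after averaging over the two queries,
$$\mathbb E\log\mathbb E_pe^{-\beta\ell_t}=-\beta\,\mathbb E_pa-\beta^2\,\mathbb E_pa^2+\frac{\beta^2}2\operatorname{Var}_pa+\frac{\beta^2}4\operatorname{tr}\big(\operatorname{Cov}(g_t)\Lambda\big)+O(\kappa^3).$$
The first term averages to zero over $Z_{n-t}$, by the choice of $y_t$. The second and third terms have a nonpositive sum. The trace is at most $\operatorname{tr}(V\Lambda)+\bar G^2D^2I_t$. Therefore
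$$\mathbb E[\Phi_t\mid\text{past}]\le\Phi_{t-1}+\kappa\bar GD\,I_t+O(\kappa^2\bar GD).\tag{8}$$

*The endpoints.* Since $S(L)\le\max(-L)$ and $Z_n$ is centered,
$$\Phi_0\le n\,\mathbb E\max_{y\in\mathcal D}\big[\langle v,x-y\rangle-\varrho(y)\big].$$
The function $L_n$ is $3n\bar G$-Lipschitz on $\mathcal D$. The set $u+(\mathcal D-u)/n$ has relative volume at least $n^{-d}$. Hence
$$\Phi_n\ge-L_n(u)-3\bar GD-\beta^{-1}d\log n .$$
Finally,
$$-\mathbb E[\ell_t(u)\mid\text{past}]=\Delta_t-\beta\Delta_t^2\ge\Delta_t-\kappa|\Delta_t| .$$
Sum (8), insert the two endpoint bounds, and divide by $n$. ∎

## 5. Adapting to an Unknown Shape

### 5.1 Localization

We need the usual high-probability bound for projected SSG. Suppose the stochastic subgradients of a convex function $H$ have norm at most $G'$. Run $m$ steps from $y_1$ on $\mathcal K\cap\mathcal B(y_1,r)$, with step size $r/(G'\sqrt m)$. Fix $u$ in this set. For $T\ge3$, the standard regret bound and Azuma's inequality give, with probability at least $1-e^{-\log^2T}$,
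$$\frac1m\sum_{t=1}^m\langle\partial H(y_t),y_t-u\rangle\le\frac{7G'r\log T}{\sqrt m}.\tag{9}$$

**Algorithm 2: LOC$(v,n)$**, for $\|v\|\le1$

1. Choose $y^0\in\mathcal K$. Put $J=\lceil\log^2T\rceil$ and $r_j=2^{-j}R$.
2. For $j=0,\dots,J-1$, run $\lfloor n/J\rfloor$ steps of SSG for $f-\langle v,\cdot\rangle$ on $\mathcal K\cap\mathcal B(y^j,r_j)$. Start at $y^j$, use $G'=G+1$, and let $y^{j+1}$ be the average iterate.
3. Output $y^J$.

**Lemma 5.** *Let $\sqrt T/2\le n\le T$ and $\rho=n^{-1/2}\log^3T$. Suppose $\rho\le\tau\le T^{-1/16}$ and $\|v\|\le\tau$. Put $H=F-\langle v,\cdot\rangle$. For large $T$, under $\mathcal P_h$ and with probability at least $1-Je^{-\log^2T}$,*
$$\|y^J-w_*\|=O(\tau^{q-1}),\qquad H(y^J)-\min_{\mathcal K}H=O(\rho\,\tau^{q-1}).$$

*Proof.* Apply (9) in each stage to $F_h-\langle v,\cdot\rangle$, with a minimizer of $H$ on the current ball as comparator. Since $F_h-F$ is $O(T^{-1/2})$-Lipschitz,
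$$H(y^{j+1})\le\min_{\mathcal K\cap\mathcal B(y^j,r_j)}H+\rho r_j\qquad\text{for all }j.\tag{10}$$

Put $\bar r=4c_1^q(5\tau)^{q-1}$, and suppose $H(w)\le\min H+\rho\bar r$. If $z=w-w_*$ had norm greater than $\bar r/4$, Lemma 1 would give
$$(\|z\|/c_1)^{1/\theta}\le\tau\|z\|+\tau\bar r<5\tau\|z\| .$$
This says $\|z\|<\bar r/4$, a contradiction. So the sublevel set lies in $\mathcal B(w_*,\bar r/4)$. Fixing a minimizer $u$ of $H$ and using convexity, we get
$$\{H\le\min H+\rho r'\}\subset\mathcal B(u,r'/2)\qquad\text{for all }r'\ge\bar r.\tag{11}$$

For large $T$ we have $r_{J-1}\le\bar r\le R$. By (10), (11) and induction, $u\in\mathcal B(y^j,r_j)$ whenever $r_j\ge\bar r$. Let $j$ be the last such index, so that $r_j<2\bar r$. Applying (10) from stage $j$ onward gives
$$H(y^J)\le\min H+\rho\sum_{i\ge j}r_i\le\min H+4\rho\bar r .$$
Then (11) gives $\|y^J-u\|\le2\bar r$. ∎

### 5.2 Learning the Shape and the Noise

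Minimizing a tilted objective reveals the radial derivative of $\Gamma$. We do this at two coarse scales, where it is cheap, and extrapolate. Let $E_T$ consist of the first $\lceil\log T\rceil$ points of a fixed dense sequence in the unit sphere. For $v\ne0$, let $e(v)$ be a point of $E_T$ nearest to $v/\|v\|$.

**Algorithm 3: PILOT**

1. Compute $x_0=\mathrm{LOC}(0,\lfloor T/\log T\rfloor)$.
2. For $i=1,2$ and $e\in E_T$, put $\tau_i=T^{-i/16}$ and
$$a_i(e)=\tau_i\big\langle e,\ \mathrm{LOC}(\tau_ie,\lfloor\sqrt T\rfloor)-x_0\big\rangle .$$
3. Define
$$\widehat q=\frac{\log\big(\max_ea_1(e)/\max_ea_2(e)\big)}{\log(\tau_1/\tau_2)},\qquad\widehat\psi_\eta(v)=\|v\|^{\widehat q}\left(\frac{a_2(e(v))_+}{\widehat q\,\tau_2^{\widehat q}}+\eta\right),$$
with $\widehat\psi_\eta(0)=0$.
4. Put $r=e^{\sqrt{\log T}}\,T^{-(\widehat q-1)/2}$ and $\mathcal D=\mathcal K\cap\mathcal B(x_0,r)$. Run $m=\lfloor\sqrt T\rfloor$ steps of SSG on $\mathcal D$ from $x_0$, as in (9). Let $\widehat\Sigma$ be the average of $g_tg_t^\top$ over this run.
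5. Let $\widehat Q=\mathbb E[\widehat\psi_0(Z)(ZZ^\top-I)]$. Let $\widehat P_\eta$ project onto its eigenspaces with eigenvalue greater than $\eta$. Put
$$V_\eta=2\widehat P_\eta\widehat\Sigma\widehat P_\eta+2G^2(I-\widehat P_\eta)+\eta I .$$
6. Choose the largest $\eta\in\{1,\frac12,\dots,1/\lceil\log T\rceil\}$ such that
$$\mathbb E\,\widehat\psi_\eta(V_\eta^{1/2}Z)\le2^{\widehat q/2+1}\,\mathbb E\,\widehat\psi_0(\widehat\Sigma^{1/2}Z).$$
7. For this $\eta$, put $V=V_\eta$, $\widehat\psi=\widehat\psi_\eta$, $\tau_0=T^{-5/12}$ and
$$\widehat\phi(z)=\sup_{\|v\|\le\tau_0}\big[\langle v,z\rangle-\widehat\psi(v)\big].$$

The pilot uses $o(T)$ queries. The function $\widehat\phi$ is nonnegative and $\tau_0$-Lipschitz, and $\operatorname{tr}V=O(1)$. If $\widehat q\le1$, or if a step here or in Algorithm 4 is undefined or would exceed the budget, the overall method returns an arbitrary point of $\mathcal K$.

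**Lemma 6.** *Suppose $\Sigma\ne0$. There is a constant $\chi_0>0$ such that, under $\mathcal P_h$ and outside an event whose probability decays faster than every power of $T$, the following hold.*

*(a) $\widehat q=q+o(1/\log T)$, $\ \|x_0-w_*\|=o(r)$, and $\operatorname{gap}_h(x_0)\le T^{-q/2}(\log T)^{O(1)}$.*

*(b) $\mathbb E\,\widehat\psi(V^{1/2}Z)\le(2^{q/2+1}+o(1))\Psi$.*

*(c) $\widehat\phi(w-w_*)\le F(w)-F_*+O(T^{-q})$ for all $w\in\mathcal K$.*

*(d) If $w\in\mathcal D$ and $\chi(w)\le\chi_0$, then $\mathbb E_h[g(w;\xi)g(w;\xi)^\top]\preceq V$.*

*Proof.* We work on the event that all calls to LOC satisfy Lemma 5 and that the concentration bounds used below hold.

*The exponent and the shape.* Lemma 5 with $v=0$ and $\tau=\rho$ gives
$$\|x_0-w_*\|\le T^{-(q-1)/2}(\log T)^{O(1)},\qquad F(x_0)-F_*\le T^{-q/2}(\log T)^{O(1)}.$$
The bound on $\operatorname{gap}_h(x_0)$ follows from (4) and Lemma 3.

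Let $y$ be the output for the tilt $v=\tau_ie$. By Lemma 5, it attains $\Gamma(v)$ up to $o(\tau_i^q)$. Thus, for $|s|<1$,
$$\Gamma((1+s)v)\ge\Gamma(v)+s\langle v,y-w_*\rangle-o(\tau_i^q).$$
Divide by $\tau_i^q$ and apply Lemma 1. Use both signs of $s$, and let $s\to0$ after $T\to\infty$. Since $\|x_0-w_*\|=o(\tau_i^{q-1})$, we obtain
$$a_i(e)=\tau_i^q\big(q\,\psi(e)+o(1)\big)\qquad\text{uniformly in }e\in E_T .$$
The maximum of $\psi$ on the sphere is positive, and $E_T$ becomes dense. Hence $\widehat q=q+o(1/\log T)$, which completes (a). It also follows that
$$\widehat\psi_0\to\psi\text{ uniformly on the sphere},\qquad x^{\widehat q}=(1+o(1))\,x^q\text{ uniformly for }x\in[T^{-1},T].\tag{12}$$
In particular $r\to0$, so $\mathcal D$ shrinks to $w_*$.

*The noise.* For the run in Step 4, use the comparator $u_s$ with $s^\theta=r/(2c_1)$. It belongs to $\mathcal D$. Combining (6), (9) and $M_T(h)=o(r)$ gives
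$$\frac1m\sum_t\chi(y_t)\le o(1).$$
Lemma 2(b), together with Azuma's inequality for the entries of $\widehat\Sigma$ at tolerance $T^{-1/8}$, now gives
$$P\widehat\Sigma P\to\Sigma.\tag{13}$$

*The subspace.* By (12), $\widehat Q\to Q:=\mathbb E[\psi(Z)(ZZ^\top-I)]$. For a unit vector $e$,
$$e^\top Qe=\frac{d^2}{dt^2}\,\mathbb E\,\psi(Z+te)\Big|_{t=0}\ge0 .$$
Equality holds exactly when the convex function $\psi$ is affine on every line parallel to $e$. Since $\psi\ge0$, it is then constant on those lines, which is equivalent to $e\perp\mathcal C$. Thus $Q\succeq0$ has range $\operatorname{span}\mathcal C$.

*The choice of $\eta$.* For any fixed $\eta>0$ below the smallest positive eigenvalue of $Q$, we have $\widehat P_\eta\to P$. By (13),
$$V_\eta\to2\Sigma+2G^2(I-P)+\eta I .$$
Recall that $\psi(v)=\psi(Pv)$. The left side of the test in Step 6 therefore tends to a limit, and this limit approaches $2^{q/2}\Psi$ as $\eta\downarrow0$. By (12) and (13), the right side tends to $2^{q/2+1}\Psi$.

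Since $\Psi>0$, some fixed $\eta_0>0$ passes the test for all large $T$. The selected $\eta$ is thus at least $\eta_0$, and (b) holds.

*Proof of (c).* By Lemma 1, (12) and $\eta\ge\eta_0$, we have $\widehat\psi(v)\ge\Gamma(v)$ for $T^{-1}\le\|v\|\le\tau_0$. For smaller $v$, we have $\Gamma(v)=O(T^{-q})$. Now use
$$\langle v,w-w_*\rangle\le F(w)-F_*+\Gamma(v)$$
in the definition of $\widehat\phi$.

*Proof of (d).* Write $\widehat P=\widehat P_\eta$. Since $(I-P)\widehat Q\to0$ and $\eta\ge\eta_0$, we have $(I-P)\widehat P\to0$. Every $g$ with $\|g\|\le G$ satisfies
$$gg^\top\preceq2\widehat Pgg^\top\widehat P+2G^2(I-\widehat P).$$
By Lemma 2(b) and (13), uniformly for $w\in\mathcal D$,
$$\big\|\widehat P\big(\mathbb E_h[gg^\top]-\widehat\Sigma\big)\widehat P\big\|\le c_2\chi(w)+o(1).$$
So (d) holds with $\chi_0=\eta_0/(4c_2)$. ∎

### 5.3 The Restarted Method

**Algorithm 4: Shape-adaptive method with budget $T$**

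1. Run PILOT, and let $T'$ be the remaining budget.
2. Put $K=\lceil\sqrt{\log T}\rceil$ and $\gamma=4^{-1/\widehat q}$. For $k=1,\dots,K$, put
$$n_k=\big\lfloor\tfrac12T'(1-\gamma)\gamma^{K-k}\big\rfloor .$$
3. For $k=1,\dots,K$, compute
$$x_k=\mathrm{PLAY}\big(\mathcal D,\ y\mapsto\tfrac18\widehat\phi(x_{k-1}-y),\ V,\ n_k\big),$$
using $D=2r$ and $\bar G=G+1+\sqrt{\operatorname{tr}V}$.
4. Output $\widehat w_T=x_K$.

The method makes at most $T$ queries, each with a fresh sample. Its only inputs are $\mathcal K$, $G$ and $T$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\Sigma\ne0$. For every $A$, uniformly over $\|h\|\le A$, Algorithm 4 satisfies*
$$T^{q/2}\,\mathbb E_h\operatorname{gap}_h(\widehat w_T)\le(171q)^{q/2}\,\Psi+2^{q+1}\psi(-\Sigma h)+o(1).$$

**Remark.** Take $h=0$ and use (3). As $\epsilon\to0$, an expected gap of $\epsilon$ requires at most
$$O\!\left(\frac{W^2}{(1-\theta)^2\,\epsilon^{2(1-\theta)}}\right)$$
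queries, with an absolute implied constant. Any constant $c$ valid in (2) for this $\theta$ satisfies $W\le c\sqrt{\operatorname{tr}\Sigma}\le cG$. For fixed $\theta$, the bound is therefore asymptotically no worse than that of Xu et al. (2016), and it has no logarithmic factor.

*Proof.* The gap is at most $GR$, so the exceptional event of Lemma 6 contributes $o(T^{-q/2})$. Condition on a successful pilot. Then, uniformly in $k$,
$$n_k=T^{1-o(1)},\qquad D=T^{-(q-1)/2+o(1)},\qquad\bar G=O(1).$$
Put $\mathcal E_k=\mathbb E_h\operatorname{gap}_h(x_k)$ and $\psi_h=\psi(-\Sigma h)$.

We apply Lemma 4 to $F_h$ in stage $k$, conditionally on the earlier stages. We take $x=x_{k-1}$ and the comparator $u=u_s$, where
$$s^\theta=T^{-(q-1)/2-1/6}.$$
Then $u\in\mathcal D$ and $s=o(T^{-q/2})$. By (4) and Lemma 3,
$$\bar M:=\max\{\operatorname{gap}_h(u),\,M_T(h)\}=T^{-q/2}\big(\psi_h+o(1)\big).$$

*The left side of Lemma 4.* Convexity always gives $\Delta_t\ge\operatorname{gap}_h(y_t)-\bar M$. If $I_t=1$, then $\chi(y_t)>\chi_0$ by Lemma 6(d), and (6) improves this to
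$$\Delta_t\ge\operatorname{gap}_h(y_t)-\bar M+s^\theta\chi_0/2 .$$
The map $\Delta\mapsto\Delta-\kappa|\Delta|$ increases with slope at least $1-\kappa$. Also,
$$\kappa\bar GD=T^{-(q-1)/2-1/3+o(1)}=o(s^\theta).$$
So the additional progress pays for the additional noise. For large $T$, every round satisfies
$$\Delta_t-\kappa|\Delta_t|-\kappa\bar GD\,I_t\ge(1-\kappa)\operatorname{gap}_h(y_t)-(1+\kappa)\bar M .$$
By Jensen's inequality, the left side of Lemma 4, averaged over the earlier stages, is at least $(1-\kappa)\mathcal E_k-(1+\kappa)\bar M$.

*The regularizer.* We have $\tau_0\|u-w_*\|=O(T^{-q/2-1/12})$. Lemma 6(c), inequality (5) and Lemma 3 then give
$$\mathbb E\varrho(u)\le\tfrac14\mathcal E_{k-1}+T^{-q/2}\big(2^{q-3}\psi_h+o(1)\big).$$

*The Gaussian term.* If $\|8v\|\le\tau_0$, the definition of $\widehat\phi$ gives
$$\max_{y\in\mathcal D}\big[\langle v,x-y\rangle-\varrho(y)\big]\le\tfrac18\widehat\psi(8v).$$
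Otherwise this maximum is at most $R\|v\|$. Since $\tau_0\sqrt{n_k}=T^{1/12-o(1)}$, the second case contributes less than every power of $T$. By homogeneity, (12) and Lemma 6(b), the expected maximum is at most
$$(1+o(1))\,8^{q-1}(2n_k)^{-q/2}\,2^{q/2+1}\Psi .$$
Concavity of $t\mapsto1-4^{-t}$ gives $1-\gamma\ge3/(4\widehat q)$. Also $K|\widehat q-q|\to0$. Hence
$$(2n_k)^{-q/2}\le(1+o(1))\Big(\frac{4q}{3T}\Big)^{q/2}2^{K-k}.$$

*The remainder.* The last term of Lemma 4 is $T^{-q/2-1/6+o(1)}$.

Combining these estimates, and using $\kappa\le1/4$ for large $T$, gives
$$T^{q/2}\mathcal E_k\le\frac13\,T^{q/2}\mathcal E_{k-1}+\frac43\big(1+2^{q-3}\big)\psi_h+\frac{1+o(1)}3\Big(\frac{512q}3\Big)^{q/2}2^{K-k}\,\Psi+o(1),$$
uniformly in $k$. By Lemma 6(a), $3^{-K}T^{q/2}\mathcal E_0\to0$. Unrolling the recursion yields
$$T^{q/2}\mathcal E_K\le\big(2+2^{q-2}\big)\psi_h+(512q/3)^{q/2}\,\Psi+o(1).$$
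This implies the theorem. ∎

## 6. A Matching Lower Bound

Let $\Pi=N(0,\Sigma^\dagger)$, where $\dagger$ denotes the pseudoinverse. Let $\Pi_A$ be $\Pi$ conditioned on $\|h\|\le A$. For a sequence of estimators, define the local risk
$$\mathcal R(\widehat w)=\liminf_{A\to\infty}\ \liminf_{T\to\infty}\ T^{q/2}\int\mathbb E_h\operatorname{gap}_h(\widehat w_T)\,\Pi_A(dh).$$
An estimator here is any randomized $\mathcal K$-valued function of $\xi_1,\dots,\xi_T$. It may know $f$ and $\mathcal P$. This class contains empirical risk minimization and every method that makes $T$ oracle calls.

**Theorem 2.** *Under Assumptions 1 and 2, every sequence of estimators satisfies*
$$\mathcal R(\widehat w)\ge(1-2^{-q/2})\,\Psi .$$
*If $\Sigma\ne0$, Algorithm 4 satisfies*
$$\mathcal R(\widehat w)\le\big((171q)^{q/2}+2^{q+1}\big)\Psi,$$
*even with both lower limits replaced by upper limits.*

**Remark.** The ratio of the two bounds depends only on $\theta$. By (3), both are comparable to $W^q$. The lower bound also applies to the supremum over $\|h\|\le A$, which dominates the average.

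*Proof.* The upper bound follows by integrating Theorem 1, since $\Sigma h\sim N(0,\Sigma)$ under $\Pi$.

For the lower bound, draw $h\sim\Pi_A$, and let $\bar h_T$ be its posterior mean given the sample. We have
$$\operatorname{gap}_h(w)=M_T(h)+F_h(w)-F_h(w_*).$$
By (4), the last difference is affine in $h$. Its posterior expectation at $w=\widehat w_T$ is therefore at least $-M_T(\bar h_T)$. Since $\|\bar h_T\|\le A$, Lemma 3 gives
$$T^{q/2}\int\mathbb E_h\operatorname{gap}_h(\widehat w_T)\,\Pi_A(dh)\ge\mathbb E\,\psi(-\Sigma h)-\mathbb E\,\psi(-\Sigma\bar h_T)-o(1).\tag{14}$$

Put $Y_T=T^{-1/2}\sum_i\zeta(\xi_i)$ and $\Sigma_T=T^{-1}\sum_i\zeta(\xi_i)\zeta(\xi_i)^\top$. Because $\zeta$ is bounded, the likelihood ratio of the sample satisfies
$$L_T(h)=\exp\big(\langle h,Y_T\rangle-\tfrac12h^\top\Sigma_Th+O(T^{-1/2})\big),\qquad\mathbb E_0L_T(h)^2\le e^{G^2A^2},$$
uniformly over $\|h\|\le A$. Under $\mathcal P$, the pair $(Y_T,\Sigma_T)$ converges in law to $(N(0,\Sigma),\Sigma)$. Write
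$$\mathbb E\,\psi(-\Sigma\bar h_T)=\mathbb E_0\Big[\psi(-\Sigma\bar h_T)\int L_T\,d\Pi_A\Big].$$
By continuous mapping and uniform integrability, this tends to $\mathbb E\,\psi(-\Sigma\bar h^A)$. Here $\bar h^A$ is the posterior mean, under the prior $\Pi_A$, in the experiment $Y\sim N(\Sigma h,\Sigma)$.

Now let $A\to\infty$. Under the untruncated prior,
$$\mathbb E[\Sigma h\mid Y]=Y/2\sim N(0,\Sigma/2).$$
Also $\Sigma\bar h^A\to Y/2$ almost surely, and Jensen's inequality gives
$$\Pr(\|h\|\le A\mid Y)\,\psi(-\Sigma\bar h^A)\le\mathbb E[\psi(-\Sigma h)\mid Y].$$
By dominated convergence and homogeneity, the limit of the right side of (14) is $\Psi-2^{-q/2}\Psi$. ∎

## 7. Applications in Risk Minimization

In each example, $w_*$ lies in the interior of $\mathcal K$.

### 7.1 Smooth Problems

Suppose $F$ is twice continuously differentiable near $w_*$, with Hessian $H\succ0$ there. Then
$$\theta=\tfrac12,\qquad\mathcal C=\{z:z^\top Hz\le2\},\qquad\Psi=\tfrac12\operatorname{tr}(H^{-1}\Sigma).$$
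We recover the Polyak–Juditsky constant up to an absolute factor.

### 7.2 Support Vector Machines

Let
$$F(w)=\frac1n\sum_{i=1}^n(1-y_i\langle x_i,w\rangle)_++\frac\lambda2\|w\|^2,$$
with the index $i$ sampled uniformly. For small $z$,
$$F(w_*+z)-F_*=F'(w_*;z)+\tfrac\lambda2\|z\|^2 .$$
Suppose the cone $\mathcal T=\{z:F'(w_*;z)=0\}$ is not $\{0\}$. Then $\theta=1/2$ and $\mathcal C=\mathcal T\cap\mathcal B(0,\sqrt{2/\lambda})$. Hence
$$\Psi=\frac1{2\lambda}\,\mathbb E\big\|\operatorname{proj}_{\mathcal T}(\Sigma^{1/2}Z)\big\|^2 .$$
Theorems 1 and 2 apply whenever $\Sigma\neq0$. The oracle's covariance may be discontinuous at $w_*$, and $\mathcal T$ need not be a subspace.

### 7.3 Least Absolute Deviations

Let $f(w;x,y)=|y-\langle x,w\rangle|$ with $y=\langle x,w_*\rangle+e$. Assume that $x$ is bounded with $\mathbb E[xx^\top]\succ0$. Assume that $e$ is integrable, symmetric and independent of $x$, with density asymptotic to $b|t|^\alpha$ at zero, where $b>0$ and $\alpha>-1$. As $z\to0$,
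$$F(w_*+z)-F_*=(b'+o(1))\,\mathbb E|\langle x,z\rangle|^{2+\alpha},\qquad b'=\frac{2b}{(1+\alpha)(2+\alpha)}.$$
Thus
$$\theta=\frac1{2+\alpha},\qquad\mathcal C=\{z:b'\,\mathbb E|\langle x,z\rangle|^{2+\alpha}\le1\},\qquad\Sigma=\mathbb E[xx^\top].$$
Every $\theta\in(0,1)$ occurs in this family. The same algorithm handles all of them.

### 7.4 A Gain of Order $d/\log d$

On the unit ball, let
$$f(w;\xi)=\|Uw\|_1^p+\langle\xi,w\rangle,$$
where $p>1$, the matrix $U$ is orthogonal and unknown, and $\xi$ is uniform on $\{-\nu,\nu\}^d$. Here $\theta=1/p$, and $\mathcal C$ is a rotated $\ell_1$ ball. Therefore
$$W^2\le2\nu^2\log(2d),\qquad\text{whereas}\qquad c^2G^2\ge\nu^2d .$$

Replacing $\mathcal C$ by an enclosing ellipsoid does not close this gap. If $\{B^{1/2}z:\|z\|\le1\}$ contains $\mathcal C$, then $\operatorname{tr}B\ge d$. Its squared width is then at least of order $\nu^2d$.

## 8. Conclusion

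When the sublevel sets have a limiting shape and the noise along it is nonzero, the Gaussian width of that shape determines the local asymptotic difficulty of (1). One method attains it from single stochastic subgradients, up to a factor depending only on the growth rate.

Several limitations remain.

- We give no bound on how large $T$ must be. The pilot must cover the sphere with directions, so the threshold may be exponential in $d$.
- We make no claim about the cost of computing the integrals in the algorithms.
- We do not cover sharp minima, multiple minimizers, or objectives whose rescaled sublevel sets fail to converge. The upper bound also excludes $\Sigma=0$.
- We do not identify the exact asymptotic constant.

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
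- S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42, 2014.
- D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 52, 2024.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.
- J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49, 2021.
- T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.
- E. Hazan and S. Kale. Beyond the regret minimization barrier: An optimal algorithm for stochastic strongly-convex optimization. *COLT*, 2011.
- L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
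- A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4, 2014.
- K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 1998.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. *NIPS*, 2012.
- A. Ramdas and A. Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. *ICML*, 2013.
- Y. Xu, Q. Lin and T. Yang. Accelerate stochastic subgradient method by leveraging local growth condition. arXiv:1607.01027, 2016.
- H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
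- Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NIPS*, 2016.
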